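# Shape calculus for unfitted discretizations with curved boundaries: tangencies and delta-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available exact formulas for the derivative of a boundary integral in unfitted finite-element methods assume a piecewise-linear level-set function. This article treats, in any dimension, continuous level-set functions that are $C^2$ on each element and have nonzero gradient on their zero set. A curved boundary may be tangent to a mesh face, and there the known formula divides by zero. We show that the singularity cancels, and we compute the directional derivative, provided that each tangency occurs on an interior face, the boundary does not fold there, and the integrand does not jump nearby. The contact set and the order of contact are arbitrary. For level-set functions of degree $k$ that vanish identically on no mesh simplex of codimension two, and slightly smoother integrands, the boundary integral is then of class $C^{1,1/k}$. This exponent is optimal for $k\ge2$ in dimension three and higher. Finally, we remove the mesh. If the level-set function and the integrand are differences of convex functions of position and design variables, and zero is a regular value with compact level set, then the boundary integral is locally a difference of convex functions of the design variables.

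## 1 Introduction

In an unfitted finite-element method, the mesh is fixed and the domain is the set where a finite-element function $\phi$ is negative. To optimize the shape, one needs the derivatives with respect to $\phi$ of integrals over the domain and its boundary. The classical formulas do not apply directly, since the normal and the integrands jump between elements.

Building on the dilations of Delfour [3], Berggren [1, Thms. 6.7 and 6.11] obtained the exact derivatives in two and three dimensions, for a piecewise-linear $\phi$ perturbed by a nodal basis function. For the boundary integral, he assumed that the boundary contains no mesh node. Gangl and Gfrerer [4] used related perturbations to unify shape and topological derivatives. Wegert et al. [14] allowed the boundary to meet that of the hold-all, and Wegert, Berggren, and Challis [13] allowed several piecewise-linear level-set functions.

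Less is known for curved boundaries. Shahan and Walker [11] treat level-set functions of any degree, but for volume integrals. Manyer and Wegert [7] treat boundary integrals over the image of a piecewise-planar cut under an element-wise smooth map. They note that a calculus for higher-order interfaces within an element is still missing.

The missing case contains a new phenomenon. Berggren's formula has a term on each cut face $S$, with the tangential gradient $\nabla_S\phi$ in the denominator. For a planar cut that avoids the nodes, this gradient cannot vanish. For a curved boundary it can: a circle expanding inside a triangle leaves it through a tangency. The length that enters the next element is then of order $\sqrt t$, so the element contributions have infinite derivatives.

The first purpose of this article is to determine when these singular contributions cancel. Theorem 4.1 extends Berggren's theorems to element-wise $C^2$ level-set functions with nonvanishing gradient, under a compatibility condition at the tangency points. It needs no transversality between the boundary and the interior faces. It also admits integrands that depend on the normal, a case raised in [14, Remark 1]. Theorem 4.2 gives Hölder exponents in terms of the polynomial degree, and proposition 4.3 shows that the condition on the integrand is necessary.

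The second purpose is to show that the existence of directional derivatives does not depend on a mesh. Continuous finite-element functions are locally *delta-convex* (DC), that is, differences of convex functions. Theorem 4.4 says that integration over a compact regular level set preserves this class, although the surface measure depends on the discontinuous gradient of $\phi$. We are not aware of an earlier result of this kind for boundary integrals.

Two ideas are borrowed. The first is to differentiate a level-set integral through a smoothed delta function, as in [15]. The second is to control the Hessian minors of a DC function by those of convex functions, which Pokorný and Rataj [8] did to construct curvature measures. Our explicit formulas concern one level-set function on a fixed mesh, so they do not cover the multi-phase integrals of [13] or the moving maps of [7].

A model problem is introduced in § 2 and the assumptions in § 3. The results are stated and discussed in § 4, and their proofs are deferred to § 5.

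## 2 A discrete model problem

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain with a conforming simplicial mesh $\mathscr T_h$. Its elements $K$, faces $S$ (including those on $\partial D$), and subfaces have codimension 0, 1, and 2, and are relatively open. We write $dV$, $dS$, and $d\gamma$ for the Hausdorff measures of dimension $d$, $d-1$, and $d-2$.

A function belongs to $C^j(\overline{\mathscr T}_h)$ if its restriction to each element has a $C^j$ extension to $\mathbb R^d$. Level-set functions are taken from
$$X=C^0(\overline D)\cap C^2(\overline{\mathscr T}_h),\qquad \|\phi\|_X=\max_K\|\phi\|_{C^2(\overline K)}.$$
The subspace of piecewise polynomials of degree at most $k$ is denoted by $W_k$. We set
$$\Omega=\Omega(\phi)=\{x\in D\mid\phi(x)<0\},\qquad \Gamma=\Gamma(\phi)=\{x\in\overline D\mid\phi(x)=0\}.$$

As in [1], the model problem is compliance minimization with a Robin condition. Fix a subspace $U_h$ of some $W_p$, a load $r\in C^0(\overline{\mathscr T}_h)$, a constant $\alpha\ge0$, and a symmetric stabilizing form $s_h$, all independent of $\phi$. The state $u_h\in U_h$ solves
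$$\int_\Omega\nabla u_h\cdot\nabla v\,dV+\alpha\int_\Gamma u_hv\,dS+s_h(u_h,v)=\int_\Omega rv\,dV\qquad\forall v\in U_h,\tag{2.1}$$
and the objective is $J_h(\phi)=\int_\Omega ru_h\,dV$. Here the volume integrands jump between elements, whereas the boundary integrand does not.

## 3 Shape functions on curved level sets

Let $n=\nabla\phi/|\nabla\phi|$ on each element. We consider
$$J_1(\phi)=\int_{\Omega(\phi)}f\,dV,\qquad J_2(\phi)=\int_{\Gamma(\phi)}F(x,n)\,dS,$$
and, for $w\in X$ of arbitrary sign, the semiderivatives
$$dJ_i(\phi;w)=\lim_{t\to0^+}\frac{J_i(\phi+tw)-J_i(\phi)}t .$$

On each element, $F$ is the restriction of a function $F_K(x,p)$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ that is positively homogeneous of degree one in $p$. We say that $F$ is *of class $j$* if each $\partial_pF_K$ is $C^j$. The standard example is $F=f(x)|p|$ with $f\in C^j(\overline{\mathscr T}_h)$, for which $J_2=\int_\Gamma f\,dS$. Flux integrals correspond to $F=g(x)\cdot p$.

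*Assumption* 3.1. For each element $K$, the gradient of $\phi|_K$ does not vanish on $\Gamma\cap\overline K$.

A *tangency point* of a face $S$ is a point $x\in\Gamma\cap\overline S$ at which the gradient $\nabla_S\phi$ along $S$ vanishes. Subscripts 1 and 2 denote traces from the two elements adjacent to $S$.

*Assumption* 3.2. If $x$ is a tangency point of $S$, then

- (a) $S$ is an interior face;
- (b) $n_1(x)=n_2(x)=:\nu$;
- (c) $F_1(\cdot,\nu)=F_2(\cdot,\nu)$ in a neighborhood of $x$ in $\overline S$.

At a tangency point both normals are orthogonal to $S$, so (b) only excludes a fold, $n_1=-n_2$. Condition (c) holds for $f|p|$ if $f$ is continuous, and for $g\cdot p$ if $g$ has continuous normal components. Nothing is assumed about the size or shape of the set of tangency points.

We will often use the following standard fact:
$$\text{the gradient of a $C^1$ function vanishes almost everywhere on its zero set.}\tag{3.1}$$
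In particular, $dS$-almost every point of $\Gamma\cap S$ is a tangency point. Under assumption 3.1, the integral $J_2$ is therefore unambiguous if assumption 3.2 holds, and also if $\Gamma$ meets the faces in null sets.

## 4 Dilations of curved boundaries

### 4.1 Directional derivatives

Let $P$ be an element or a face, and let $\mu$ be the outward unit normal of $\partial P$ within the affine hull of $P$. Define
$$\Gamma_P(\phi;w)=(\Gamma\cap P)\cup\{x\in\Gamma\cap\partial P\mid w\,\partial_\mu\phi>0\}.$$
The second set consists of the points that the perturbation moves into $P$. In integrals over $\Gamma_P(\phi;w)$, all traces are taken from $P$. Near $\Gamma$, set
$$\xi=\partial_pF(x,\nabla\phi),\qquad [\![\xi\cdot\mu]\!]=\xi_1\cdot\mu_1+\xi_2\cdot\mu_2\quad\text{on }S,$$
where $\mu_i$ points out of the element $K_i$. On $\partial D$ the jump has only one term.

**Theorem 4.1.** *Let $\phi\in X$ satisfy assumption 3.1, and let $w\in X$.*

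*(i) If $f\in C^0(\overline{\mathscr T}_h)$, then*
$$dJ_1(\phi;w)=-\sum_K\int_{\Gamma_K(\phi;w)}f\frac{w}{|\nabla\phi|}\,dS.\tag{4.1}$$

*(ii) If $F$ is of class 1 and assumption 3.2 holds, then $J_2$ is Lipschitz continuous near $\phi$ in $X$, and*
$$dJ_2(\phi;w)=-\sum_K\int_{\Gamma_K(\phi;w)}(\nabla\cdot\xi)\frac{w}{|\nabla\phi|}\,dS+\sum_S\int_{\Gamma_S(\phi;w)}[\![\xi\cdot\mu]\!]\frac{w}{|\nabla_S\phi|}\,d\gamma.\tag{4.2}$$
*The last integrand is set to zero at tangency points, and all integrals converge absolutely.*

*(iii) Suppose, in addition to the hypotheses of (ii), that $\Gamma$ meets each face in a $dS$-null set and each subface in a $d\gamma$-null set. Then $J_2$ is strictly Fréchet differentiable at $\phi$.*

To compare with [1], take $F=f|p|$. Then $\xi=fn$ and $\nabla\cdot\xi=\partial_nf+\kappa f$, where $\kappa=\nabla\cdot n$. Away from tangency points, let $n^S=\nabla_S\phi/|\nabla_S\phi|$, and let $m_i$ be the outward co-normal of $\Gamma\cap K_i$. These vectors are the normalizations of $n_i-(n_i\cdot\mu_i)\mu_i$ and $\mu_i-(n_i\cdot\mu_i)n_i$, so $n^S\cdot m_i=-n_i\cdot\mu_i$. Formula (4.2) becomes
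$$dJ_2(\phi;w)=-\sum_K\int_{\Gamma_K(\phi;w)}(\partial_nf+\kappa f)\frac{w}{|\nabla\phi|}\,dS-\sum_S\int_{\Gamma_S(\phi;w)}n^S\cdot[\![fm]\!]\frac{w}{|\nabla_S\phi|}\,d\gamma,\tag{4.3}$$
with $[\![fm]\!]=f_1m_1+f_2m_2$. If $\phi\in W_1$ has no zero at a node, there are no tangency points and $\kappa=0$. Formula (4.3) then reduces to [1, Thm. 6.11], discontinuous $f$ included. Likewise, (4.1) contains [1, Thm. 6.7].

### 4.2 Smoothness in terms of the polynomial degree

**Theorem 4.2.** *Let $\phi\in W_k$ satisfy assumption 3.1.*

*(i) If $F$ is of class 1 and $\phi$ vanishes identically on no face, then $J_2$ is of class $C^{0,1/k}$ near $\phi$ in $W_k$.*

*(ii) If $F$ is of class 2, assumption 3.2 holds, and $\phi$ vanishes identically on no subface, then $J_2$ is of class $C^{1,1/k}$ near $\phi$ in $W_k$.*

*For every $k\ge2$, the exponent $1/k$ is optimal in (i) for $d\ge2$ and in (ii) for $d\ge3$.*

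The cancellation at tangency points thus gains a full derivative. For $d=3$, the subface condition in (ii) only asks that $\Gamma$ contain no entire mesh edge.

Every jump that assumption 3.2(c) could exclude destroys differentiability at some smooth boundary.

**Proposition 4.3.** *Let $F$ be of class 1, and suppose that $F_1(x_0,\nu)\ne F_2(x_0,\nu)$ at a point $x_0$ of an interior face with unit normal $\nu$. Then there is a polynomial $\phi$, with $\Gamma\subset D$ and $\nabla\phi\neq0$ on $\Gamma$, such that $|J_2(\phi-t)-J_2(\phi)|/t\to\infty$ as $t\to0^+$.*

### 4.3 Shape calculus without a mesh

A mapping is *locally DC* if, near each point, each of its components is a difference of two convex functions. Such a mapping need not be piecewise smooth, and its gradient may jump on a dense set. In the next theorem, $y$ is a vector of design variables in an open set $Y\subset\mathbb R^m$.

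**Theorem 4.4.** *Let $\phi\in C^0(\overline D\times Y)$ and $g:D\times Y\to\mathbb R^l$ be locally DC on $D\times Y$, and let $G\in C^2(\mathbb R^l\times\mathbb S^{d-1})$. Let $y_0\in Y$ be such that $\phi(\cdot,y_0)$ has no zero on $\partial D$. Assume that for each zero $x_0$ there are a unit vector $e$ and $c>0$ with*
$$e\cdot\nabla_x\phi\ge c\quad\text{almost everywhere near }(x_0,y_0).\tag{4.4}$$
*Then, with $n$ the outward normal of $\Omega(\phi(\cdot,y))$, the function*
$$y\mapsto\int_{\Gamma(\phi(\cdot,y))}G\bigl(g(x,y),n\bigr)\,dS$$
*is a difference of two convex functions in a neighborhood of $y_0$.*

By standard properties of convex functions, the integral is then Lipschitz continuous near $y_0$ and has a semiderivative in every direction at every point there. Along each line, its derivative has locally bounded variation. By Alexandrov's theorem, it also has a second-order Taylor expansion almost everywhere near $y_0$.

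**Corollary 4.5.** *Let $\phi,f\in X$ and $\Gamma\subset D$. Assume that for each $x\in\Gamma$, the convex hull of the vectors $\nabla\phi|_K(x)$, where $x\in\overline K$, does not contain zero. Then $\psi\mapsto\int_{\Gamma(\psi)}f\,dS$ is DC near $\phi$ in each finite-dimensional subspace of $X$ containing $\phi$.*

### 4.4 Application to the model problem

Let $\phi$ satisfy assumptions 3.1 and 3.2(a), (b). Write (2.1) as $A(\phi)\mathbf u=\mathbf b(\phi)$, and assume that $A(\phi)$ is invertible. The boundary integrands are continuous, so by theorem 4.1 all entries of $A$ and $\mathbf b$ have semiderivatives. From $J_h=\mathbf b^TA^{-1}\mathbf b$ we get $dJ_h=2\mathbf u^Td\mathbf b-\mathbf u^T(dA)\mathbf u$, that is,
$$\begin{aligned}dJ_h(\phi;w)={}&-\sum_K\int_{\Gamma_K(\phi;w)}\Bigl(2ru_h-|\nabla u_h|^2-\alpha(\partial_nu_h^2+\kappa u_h^2)\Bigr)\frac w{|\nabla\phi|}\,dS\\&+\alpha\sum_S\int_{\Gamma_S(\phi;w)}n^S\cdot[\![m]\!]\,u_h^2\frac w{|\nabla_S\phi|}\,d\gamma.\end{aligned}$$
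As long as $U_h$ and $s_h$ are held fixed, the exact derivative therefore remains supported on the boundary in every degree.

## 5 Proofs

### 5.1 A Green formula without transversality

Let $P$ be a simplex of dimension $j\ge1$, regarded as an open subset of $\mathbb R^j$. Choose smooth functions $\delta_\varepsilon\ge0$ with integral one and support in $(-\varepsilon,0)$. The functions $H_\varepsilon(s)=\int_s^\infty\delta_\varepsilon$ converge everywhere to the indicator of $\{s<0\}$.

For $\psi\in C^2(\overline P)$ and a continuous matrix field $B$ on $\overline P$, define
$$\Lambda_P(\psi,B)=\int_{\Gamma_P(\psi;1)}\frac{\nabla\psi\cdot B\nabla\psi}{|\nabla\psi|}\,d\mathcal H^{j-1},\qquad\Lambda_P^\varepsilon(\psi,B)=\int_P\delta_\varepsilon(\psi)\,\nabla\psi\cdot B\nabla\psi\,dx.$$
The first integrand is set to zero where $\nabla\psi=0$. The zero set of $\psi$ is arbitrary.

**Lemma 5.1.** *Both integrals converge absolutely and are bounded by $C_P\|\psi\|_{C^2}\|B\|_\infty$, and $\Lambda_P^\varepsilon(\psi,B)\to\Lambda_P(\psi,B)$ as $\varepsilon\to0$. If $B\in C^1(\overline P)$, then*
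$$\Lambda_P(\psi,B)=\int_{P\cap\{\psi<0\}}\nabla\cdot(B\nabla\psi)\,dx-\int_{\partial P\cap\{\psi<0\}}\mu\cdot B\nabla\psi\,d\mathcal H^{j-1}.\tag{5.1}$$

*Proof.* Applying (3.1) on the facets of $P$ gives
$$\nabla\psi=(\partial_\mu\psi)\mu\qquad\text{almost everywhere on }\partial P\cap\{\psi=0\}.\tag{5.2}$$
Let $B\in C^1$. Choose a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$, and put $\theta_\eta=\theta(|\nabla\psi|/\eta)$.

Near the support of $\theta_\eta$, the set $\{\psi<0\}$ has a $C^2$ boundary. Up to a null set, the reduced boundary of its intersection with $P$ consists there of $\partial P\cap\{\psi<0\}$, of $P\cap\{\psi=0\}$, and of the points of $\partial P\cap\{\psi=0\}$ where the two outward normals agree [6, Thm. 16.3]. By (5.2), the last two sets form $\Gamma_P(\psi;1)$. The divergence theorem thus gives (5.1) with $\theta_\eta B$ in place of $B$.

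Now let $\eta\to0$. The term $\nabla\theta_\eta\cdot B\nabla\psi$ is uniformly bounded and vanishes unless $\eta<|\nabla\psi|<2\eta$, so its integral tends to zero. By (3.1), $\nabla\cdot(B\nabla\psi)=0$ almost everywhere on $\{\nabla\psi=0\}$. Hence the right side converges to that of (5.1). For $B=I$, monotone convergence on the left yields
$$\int_{\Gamma_P(\psi;1)}|\nabla\psi|\,d\mathcal H^{j-1}\le C_P\|\psi\|_{C^2}.$$
This proves the bound on $\Lambda_P$ and, by dominated convergence, formula (5.1).

For $B\in C^1$, integration by parts gives
$$\Lambda^\varepsilon_P(\psi,B)=\int_PH_\varepsilon(\psi)\nabla\cdot(B\nabla\psi)\,dx-\int_{\partial P}H_\varepsilon(\psi)\,\mu\cdot B\nabla\psi\,d\mathcal H^{j-1},$$
which converges to the right side of (5.1). Since $\delta_\varepsilon\ge0$, the case $B=I$ gives the bound on $\Lambda_P^\varepsilon$ for all continuous $B$. Convergence for such $B$ follows by uniform approximation. $\square$

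Formula (5.1) also yields a stability estimate. Let $\psi,\tilde\psi$ lie in a bounded subset of $C^2(\overline P)$, and put $\rho=\|\psi-\tilde\psi\|_{C^2}$. Their negative sets differ only within $\{|\psi|\le\rho\}$, so
$$|\Lambda_P(\psi,B)-\Lambda_P(\tilde\psi,B)|\le C\|B\|_{C^1}\Bigl(\rho+\mathcal H^j(P\cap\{|\psi|\le\rho\})+\mathcal H^{j-1}(\partial P\cap\{|\psi|\le\rho\})\Bigr).\tag{5.3}$$

**Lemma 5.2.** *Let $\phi,w\in C^2(\overline P)$, and let continuous fields $B_t$ converge uniformly to $B$ as $t\to0^+$. Then*
$$\lim_{t\to0^+}\Lambda_P(\phi+tw,wB_t)=\int_{\Gamma_P(\phi;w)}w\,\frac{\nabla\phi\cdot B\nabla\phi}{|\nabla\phi|}\,d\mathcal H^{j-1}.$$

*Proof.* By the bound in lemma 5.1 and the inclusion $\Gamma_P(\phi;w)\subset\Gamma_P(\phi;1)\cup\partial P$, we may assume that $B_t=B\in C^1$. The indicator of $\{\phi+tw<0\}$ converges everywhere to that of $\{\phi<0\}\cup Z$, where $Z=\{\phi=0,\ w<0\}$. By (5.1), the limit equals
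$$\Lambda_P(\phi,wB)+\int_{P\cap Z}\nabla\cdot(wB\nabla\phi)\,dx-\int_{\partial P\cap Z}w\,\mu\cdot B\nabla\phi\,d\mathcal H^{j-1}.$$
The second term vanishes, by (3.1) applied first to $\phi$ and then to $wB\nabla\phi$. In the third term, (5.2) gives
$$\mu\cdot B\nabla\phi=\operatorname{sgn}(\partial_\mu\phi)\,\frac{\nabla\phi\cdot B\nabla\phi}{|\nabla\phi|}.$$
This term therefore removes from $\Gamma_P(\phi;1)$ the points of $\partial P\cap Z$ with $\partial_\mu\phi>0$ and adds those with $\partial_\mu\phi<0$. Apart from points where $w=0$, the resulting set is $\Gamma_P(\phi;w)$. $\square$

### 5.2 The volume integral

By assumption 3.1 and compactness, there are a smooth cutoff $\chi$, an open ball $\mathcal N\subset X$ centered at $\phi$, and constants $c,\varepsilon_0>0$ such that, for all $\psi\in\mathcal N$,
$$\chi=1\ \text{ on }\{|\psi|\le\varepsilon_0\},\qquad|\nabla\psi|\ge c\ \text{ on }\operatorname{supp}\chi\cap\overline K\text{ for each }K.$$
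From now on $\varepsilon<\varepsilon_0$ and $\phi_t=\phi+tw$.

*Proof of theorem 4.1(i).* Put $B_t=\chi f|\nabla\phi_t|^{-2}I$. For small $t$,
$$\frac d{dt}\int_DH_\varepsilon(\phi_t)f\,dV=-\sum_K\Lambda_K^\varepsilon(\phi_t,wB_t).$$
Integrate in $t$ and let $\varepsilon\to0$. By lemma 5.1 and dominated convergence,
$$J_1(\phi_t)-J_1(\phi)=-\sum_K\int_0^t\Lambda_K(\phi_\tau,wB_\tau)\,d\tau.$$
Dividing by $t$ and applying lemma 5.2 gives (4.1). $\square$

### 5.3 The surface integral

Write $\xi_\psi=\partial_pF(x,\nabla\psi)$. Euler's identity for homogeneous functions reads
$$\xi_\psi\cdot\nabla\psi=F(x,\nabla\psi).\tag{5.4}$$
The next lemma contains the cancellation: the jump vanishes to second order in the tangential gradient.

**Lemma 5.3.** *Under the hypotheses of theorem 4.1(ii), $\mathcal N$ and $\varepsilon_0$ can be reduced so that the following holds. Each $\psi\in\mathcal N$ satisfies assumption 3.2, and for each face $S$,*
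$$[\![\xi_\psi\cdot\mu]\!]=\nabla_S\psi\cdot B_S(\psi)\nabla_S\psi\qquad\text{on }\overline S\cap\{|\psi|\le\varepsilon_0\},\tag{5.5}$$
*where the matrix field $B_S(\psi)\in C^0(\overline S)$ depends continuously on $\psi$. If $F$ is of class 2, then $B_S(\psi)$ is bounded in $C^1(\overline S)$ and Lipschitz in $\psi$ with values in $C^0(\overline S)$.*

*Proof.* Put $q=\nabla_S\psi$, which is the same on both sides of $S$ because $\psi$ is continuous. We first construct $B_S$ near a point $x_0\in\Gamma(\phi)\cap\overline S$, for $\psi$ near $\phi$. If $x_0$ is not a tangency point, then $q$ stays away from zero, and we take $[\![\xi_\psi\cdot\mu]\!]\,|q|^{-2}I$.

Otherwise, let $\nu$ be as in assumption 3.2, and number the elements so that $\mu_1=\nu=-\mu_2$. Near $x_0$ we have $\nabla\psi_i=a_i\nu+q$, with $a_i$ positive and bounded away from zero. Set $h_i(s)=F_i(x,a_i\nu+sq)$. By (5.4) and integration by parts in $s$,
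$$a_i\,\nu\cdot\xi_{\psi,i}=h_i(1)-h_i'(1)=h_i(0)-\int_0^1s\,h_i''(s)\,ds.$$
Since $h_i(0)=a_iF_i(x,\nu)$, this says that
$$\nu\cdot\xi_{\psi,i}=F_i(x,\nu)-q\cdot B_iq,\qquad B_i=\frac1{a_i}\int_0^1s\,\partial_p^2F_i(x,a_i\nu+sq)\,ds.$$
By assumption 3.2(c), $[\![\xi_\psi\cdot\mu]\!]=q\cdot(B_2-B_1)q$. We take the restriction of the form $B_2-B_1$ to the tangent space of $S$.

Finitely many of these neighborhoods cover $\Gamma(\phi)\cap\overline S$. Combine the local fields by a smooth partition of unity that sums to one near this set. This gives (5.5) for small $\mathcal N$ and $\varepsilon_0$, and the regularity claims follow from the local formulas. Every tangency point of $\psi$ lies in a neighborhood of the second kind, where $a_1,a_2>0$ and $F_1(\cdot,\nu)=F_2(\cdot,\nu)$. Thus $\psi$ satisfies assumption 3.2. $\square$

*Proof of theorem 4.1(ii).* For $\psi\in\mathcal N$, define
$$A_K(\psi)=\frac{\chi F(x,\nabla\psi)}{|\nabla\psi|^2}I,\qquad B_K(\psi)=\frac{\chi\,\nabla\cdot\xi_\psi}{|\nabla\psi|^2}I,\qquad J_2^\varepsilon(\psi)=\sum_K\int_K\delta_\varepsilon(\psi)F(x,\nabla\psi)\,dV.$$
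Lemma 5.1 gives
$$\lim_{\varepsilon\to0}J_2^\varepsilon(\psi)=\sum_K\Lambda_K(\psi,A_K(\psi))=\sum_K\int_{\Gamma_K(\psi;1)}F(x,n)\,dS=J_2(\psi).\tag{5.6}$$
For the last equality, recall that almost every point of $\Gamma(\psi)$ on a face is a tangency point. By assumption 3.2(a), (b), exactly one adjacent element has $\partial_\mu\psi>0$ at such a point, so it is counted once.

By (5.4), the derivative of $J_2^\varepsilon$ at $\psi$ in a direction $v\in X$ is
$$\sum_K\int_K\bigl(\delta_\varepsilon'(\psi)\,vF+\delta_\varepsilon(\psi)\,\xi_\psi\cdot\nabla v\bigr)\,dV=\sum_K\int_K\xi_\psi\cdot\nabla\bigl(v\,\delta_\varepsilon(\psi)\bigr)\,dV.$$
Integrate by parts on each element. Since $v\delta_\varepsilon(\psi)$ is continuous, (5.5) turns the result into
$$-\sum_K\Lambda_K^\varepsilon(\psi,vB_K(\psi))+\sum_S\Lambda_S^\varepsilon(\psi,vB_S(\psi)).$$
By lemma 5.1, and after reducing $\mathcal N$ if necessary, this is bounded by $C\|v\|_\infty$ uniformly in $\psi$ and $\varepsilon$. It converges to
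$$M(\psi;v)=-\sum_K\Lambda_K(\psi,vB_K(\psi))+\sum_S\Lambda_S(\psi,vB_S(\psi)).$$
Dominated convergence and (5.6) now give, whenever $\psi,\psi+v\in\mathcal N$,
$$J_2(\psi+v)-J_2(\psi)=\int_0^1M(\psi+\tau v;v)\,d\tau.\tag{5.7}$$
This proves Lipschitz continuity. It also gives $J_2(\phi_t)-J_2(\phi)=\int_0^tM(\phi_\tau;w)\,d\tau$. Divide by $t$ and apply lemma 5.2 on each element and each face to obtain (4.2). Absolute convergence follows from (5.5) and lemma 5.1. $\square$

*Proof of theorem 4.1(iii).* The form $M(\phi;\cdot)$ is linear and bounded. By (5.7), it suffices to show that $M(\psi;v)\to M(\phi;v)$ as $\psi\to\phi$, uniformly for $\|v\|_X\le1$.

For each element or face $P$, replace $B_P(\psi)$ and $B_P(\phi)$ by one $C^1$ field uniformly close to $B_P(\phi)$. By lemma 5.1, the error is arbitrarily small for $\psi$ near $\phi$. Then apply (5.3) with $\phi$ as the first function. The zero set of $\phi$ is null in $P$ and in $\partial P$, by hypothesis and assumption 3.1. The right side of (5.3) therefore tends to zero with $\rho$. $\square$

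### 5.4 Hölder exponents and counterexamples

We use the inequality of Brudnyi and Ganzburg [2]. If $\psi\not\equiv0$ is a polynomial of degree at most $k$ and $Q\subset\mathbb R^j$ is a convex body, then
$$|\{x\in Q\mid|\psi(x)|\le\rho\}|\le4j\,|Q|\,\bigl(\rho/\max_Q|\psi|\bigr)^{1/k}.\tag{5.8}$$

*Proof of theorem 4.2.* If $\phi\not\equiv0$ on a mesh simplex $Q$, then $\max_{\overline Q}|\psi|$ is bounded below for $\psi$ near $\phi$. The measure of $Q\cap\{|\psi|\le\rho\}$ is then $O(\rho^{1/k})$, uniformly for such $\psi\in W_k$. This follows from (5.8), except when $Q$ is a point, in which case the set is empty for small $\rho$.

In case (i), this applies to all elements and faces. In particular, $\Gamma(\psi)$ meets the faces in null sets, so $J_2(\psi)=\sum_K\Lambda_K(\psi,A_K(\psi))$. The fields $A_K(\psi)$ are bounded in $C^1$ and Lipschitz in $\psi$ with values in $C^0$. Varying the second argument of $\Lambda_K$ by lemma 5.1, and the first by (5.3), we obtain
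$$|J_2(\psi)-J_2(\tilde\psi)|\le C\|\psi-\tilde\psi\|_X^{1/k}.$$

In case (ii), the measure estimate holds on all elements, faces, and subfaces. For $F$ of class 2 and $\psi\in W_k\cap\mathcal N$, the fields $B_K(\psi)$ and $B_S(\psi)$ are bounded in $C^1$ and Lipschitz in $\psi$ with values in $C^0$. The same argument gives
$$|M(\psi;v)-M(\tilde\psi;v)|\le C\|\psi-\tilde\psi\|_X^{1/k}\|v\|_X.$$
By (5.7), $M$ is the derivative of $J_2$, which proves (ii).

For optimality, let $k\ge2$ and $D=(-1,1)\times(-4,4)\times(-1,1)^{d-2}$. Cut $D$ into boxes by the coordinate hyperplanes, and triangulate these without adding nodes. Take $F=f|p|$.

For (i), let $\phi=x_2+|x_1|^k$, and let $f$ be the indicator of $\{x_2>0\}$. The nodes on $\Gamma$ satisfy $x_1=x_2=0$, so $\Gamma$ contains no face. We have $J_2(\phi)=0$ and, as $t\to0^+$,
$$J_2(\phi-t)=2^{d-2}\int_{|x_1|<t^{1/k}}\sqrt{1+k^2|x_1|^{2k-2}}\,dx_1\sim2^{d-1}t^{1/k}.$$

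For (ii), let $d\ge3$, $f=1$, and
$$\phi=x_2+\max(x_2,0)+|x_1|+|x_3|^k.$$
Assumptions 3.1 and 3.2 hold, because $\partial_2\phi\ge1$ on every element and $\Gamma$ avoids the planes $x_2=\pm4$. The nodes on $\Gamma$ satisfy $x_1=x_2=x_3=0$, so $\Gamma$ contains no subface.

For small $|t|$, the set $\Gamma(\phi-t)$ is the graph $x_2=\min(s,s/2)$, where $s=t-|x_1|-|x_3|^k$. With $\beta=1+k^2|x_3|^{2k-2}$, its area element is $\sqrt{1+\beta}$ where $s<0$ and $\sqrt{1+\beta/4}$ where $s>0$. The region $s>0$ is empty for $t\le0$ and has measure proportional to $t^{1+1/k}$ for $t>0$. Hence $J_2(\phi-t)-J_2(\phi)$ vanishes for small $t\le0$ and is asymptotic to $-ct^{1+1/k}$, with $c>0$, as $t\to0^+$. This excludes every larger exponent. $\square$

*Remark* 5.4. On the same mesh, take $f=1$. The function $\phi=|x_2|+x_1^2$ has a fold, and $\phi=x_1^2+x_2^2$ violates assumption 3.1. In both cases $J_2(\phi-t)$ is of order $\sqrt t$. Thus neither assumption 3.2(b) nor assumption 3.1 can be omitted. For $d=2$, the second example shows the same for condition (4.4).

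*Proof of proposition 4.3.* Choose coordinates $x=(z,x_d)$ with $x_0=0$ and $\nu=-e_d$, and let $K_1$ be the element on the side $x_d>0$. For an even integer $k\ge d$ and a small $R>0$, put
$$\phi=|z|^k+(x_d-R)^2-R^2.$$
Then $\Gamma\subset K_1\cup\{0\}$, $\nabla\phi\ne0$ on $\Gamma$, and $n(0)=\nu$. For small $t>0$,
$$J_2(\phi-t)=\int_{\Gamma(\phi-t)}F_{K_1}(x,n)\,dS+\int_{\Gamma(\phi-t)\cap K_2}(F_{K_2}-F_{K_1})(x,n)\,dS.$$
The first term is $J_2(\phi)+O(t)$, since it is the integral of a $C^1$ function over a smooth family of compact surfaces. The second is taken over a graph over $|z|<t^{1/k}$, on which $x\to0$ and $n\to\nu$ uniformly. It is therefore asymptotic to $ct^{(d-1)/k}$ with $c\ne0$, and $(d-1)/k<1$. $\square$

### 5.5 Delta-convexity

We need three published facts.

1. Functions of class $C^2$ are locally DC, and compositions of locally DC mappings between open subsets of Euclidean spaces are locally DC [5].
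2. Let $\phi(\zeta,s)$ be DC near a zero $(\zeta_0,s_0)\in\mathbb R^N\times\mathbb R$, with difference quotients in $s$ bounded below by a positive constant. Then its zero set is locally the graph $s=u(\zeta)$ of a DC function ([12, Prop. 5.9]; see also [9, Prop. 2.13] and its proof).
3. If smooth convex functions converge locally uniformly on an open convex set, their gradients converge wherever the limit is differentiable, hence almost everywhere [10, Thms. 24.5 and 25.5].

The main step concerns integrals over graphs. Its point is that the terms of the second variation that are quadratic in the Hessian combine into $2\times2$ minors.

**Lemma 5.5.** *Let $U\subset\mathbb R^{d-1}$ and $Y\subset\mathbb R^m$ be open balls, and let $u$ and $g=(g_1,\dots,g_l)$ be DC on $U\times Y$. Let $L\in C^2(U\times\mathbb R^l\times\mathbb R^{d-1})$ vanish when its first argument is outside a compact set $U_0\subset U$. Then*
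$$I(y)=\int_UL\bigl(z,g(z,y),\nabla_zu(z,y)\bigr)\,dz$$
*is locally DC on $Y$.*

*Proof.* Let $V$ be the sum of all the convex functions in DC decompositions of $u,g_1,\dots,g_l$. Then $V\pm u$ and $V\pm g_i$ are convex. Choose $\eta\in C_c^\infty(U)$ with $\eta\ge0$ and $\eta=1$ on $U_0$. Choose balls $U'$ and $Y'$ with $\operatorname{supp}\eta\subset U'\subset\subset U$ and $Y'\subset\subset Y$. The constants below depend only on these choices, on $L$, and on the maximum norms and Lipschitz constants of $V,u,g$ near $\overline{U'\times Y'}$.

*Step 1: pointwise bounds.* Assume first that $V,u,g$ are smooth. A prime denotes differentiation along a fixed unit vector $a\in\mathbb R^m$, while $\nabla$, $\nabla^2$, and $\Delta$ act on $z$. The full Hessians in $(z,y)$ satisfy $-D^2V\le D^2u\le D^2V$, and likewise for $g_i$. Testing with $a$, and with $e\pm a$ for unit vectors $e\in\mathbb R^{d-1}$, gives
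$$|u''|\le V'',\qquad|g_i''|\le V'',\qquad2|\nabla u'|\le\Delta V+V''.\tag{5.9}$$

If symmetric $2\times2$ matrices satisfy $-B\le A\le B$, then $|\det A|\le\det B$. Indeed, for positive definite $B$ the eigenvalues of $B^{-1/2}AB^{-1/2}$ lie in $[-1,1]$, and the general case follows by adding $\varepsilon I$ to $B$.

Now let $T$ be a symmetric matrix with orthonormal eigenvectors $e_1,\dots,e_{d-1}$. Apply the determinant inequality to the restrictions of $D^2u$ and $D^2V$ to each plane $\operatorname{span}(e_i,a)$. Summing over $i$ gives
$$\bigl|T:(\nabla u'\otimes\nabla u'-u''\nabla^2u)\bigr|\le\|T\|\,\bigl(V''\Delta V-|\nabla V'|^2\bigr),\tag{5.10}$$
and the last factor is nonnegative.

*Step 2: the second variation.* Differentiate $I$ twice, and integrate the term $L_p\cdot\nabla u''$ by parts. The result is
$$I''=\int_{U_0}\Bigl(L_{pp}:(\nabla u'\otimes\nabla u'-u''\nabla^2u)+\mathcal R\Bigr)\,dz,$$
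where
$$\mathcal R=L_{gg}[g',g']+L_g\cdot g''+2L_{gp}[g',\nabla u']-u''\sum_i\bigl(L_{p_iz_i}+L_{p_ig}\cdot\partial_ig\bigr).$$
By (5.9), $|\mathcal R|\le C(1+\Delta V+V'')$. By the divergence theorem, $\int_{U'}\Delta V\,dz\le C$. Together with (5.10), this yields, on $Y'$,
$$|I''|\le C\int_{U'}\eta\,\bigl(V''\Delta V-|\nabla V'|^2\bigr)\,dz+C\int_{U'}V''\,dz+C.\tag{5.11}$$

*Step 3: a convex control function.* Put $E(y)=-\frac12\int_{U'}\eta|\nabla V|^2\,dz$. Differentiating twice and integrating by parts, we find
$$E''=\int_{U'}\eta\,\bigl(V''\Delta V-|\nabla V'|^2\bigr)\,dz+\int_{U'}V''\,\nabla\eta\cdot\nabla V\,dz.$$
The last integral is at most $C\int_{U'}V''\,dz$ in absolute value. By (5.11), there are therefore constants $C_1,C_2,C_3$, independent of $a$, such that
$$Q(y)=C_1E(y)+C_2\int_{U'}V(z,y)\,dz+C_3|y|^2$$
satisfies $|I''|\le Q''$ in every direction. Hence $Q+I$ and $Q-I$ are convex on $Y'$.

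*Step 4: approximation.* In the general case, mollify $V,u,g$ in $(z,y)$ with the same nonnegative kernel. This preserves the convexity relations and the bounds. So the corresponding functions $Q_\varepsilon\pm I_\varepsilon$ are convex on $Y'$, with constants independent of $\varepsilon$.

For each fixed $y$, the convex functions $V_\varepsilon(\cdot,y)$ and $(V_\varepsilon+u_\varepsilon)(\cdot,y)$ converge uniformly on $U'$. By fact 3, $\nabla V_\varepsilon\to\nabla V$ and $\nabla u_\varepsilon\to\nabla u$ for almost every $z$. Dominated convergence gives $Q_\varepsilon(y)\to Q(y)$ and $I_\varepsilon(y)\to I(y)$ for every $y\in Y'$. Thus $Q\pm I$ are convex, and $I=\frac12(Q+I)-\frac12(Q-I)$. $\square$

*Proof of theorem 4.4.* Near a zero $x_0$ of $\phi(\cdot,y_0)$, use orthonormal coordinates $x=(z,s)$ with $s$ along $e$. Since $\phi$ is locally Lipschitz, (4.4) bounds all nearby difference quotients in $s$ from below by $c$.

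By fact 2, there are a cylinder $Z$ around $x_0$, whose base is a ball $U$, and a ball $Y_0$ around $y_0$ with the following property. For $y\in Y_0$, the zero set of $\phi(\cdot,y)$ in $Z$ is a graph $s=u(z,y)$, and the negative set lies below it. By facts 1 and 2, we may shrink $U$ and $Y_0$ so that $u$ and $\tilde g(z,y)=g(z,u(z,y),y)$ are DC on $U\times Y_0$.

Cover the compact zero set of $\phi(\cdot,y_0)$ by finitely many such cylinders. Choose smooth functions $\chi$, compactly supported in the cylinders, that sum to one near this set. By continuity of $\phi$ on $\overline D\times Y$, they also sum to one on the zero set of $\phi(\cdot,y)$ for $y$ near $y_0$. The boundary integral is then a finite sum of terms
$$\int_U\chi(z,u)\,G\left(\tilde g,\frac{(-\nabla u,1)}{\sqrt{1+|\nabla u|^2}}\right)\sqrt{1+|\nabla u|^2}\,dz.$$
Each of them is DC near $y_0$ by lemma 5.5, applied with $(u,\tilde g)$ in place of $g$. $\square$

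*Proof of corollary 4.5.* We first check that each $v\in X$ is DC on every ball in $D$. Let $\ell_S$ be the signed distance to the hyperplane of $S$, and put $V=C|x|^2+C\sum_S|\ell_S|$.

Consider a line with unit direction $e$ that avoids the closed subfaces and is parallel to no face. Along it, $v$ is piecewise $C^2$ with bounded second derivative. At a face $S$, its first derivative jumps by at most a constant times $|e\cdot\nabla\ell_S|$, because tangential derivatives are continuous. For $C$ large, $V\pm v$ are therefore convex along all such lines within the ball, and by continuity they are convex on the ball.

Let $v_1,\dots,v_m$ be a basis of the subspace. By fact 1, $(x,y)\mapsto\sum_iy_iv_i(x)$ is locally DC. At $x_0\in\Gamma$, separating zero from the convex hull gives a unit vector $e$ with $e\cdot\nabla\phi|_K(x_0)>0$ for all $K$ with $x_0\in\overline K$. These inequalities persist for nearby points and coefficients, which gives (4.4). Theorem 4.4 now applies with $g=f$ and $G(g,n)=g$. $\square$
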